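# A Step-Response Limit on the Rate of First-Order Dynamics for Strongly Convex Functions, and Its Attainment by Triple Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, George and Kia modeled the triple momentum (TM) method by a high-resolution ordinary differential equation (ODE) and estimated its rate of convergence. We ask how much faster other dynamics can be. Since any ODE can be sped up by rescaling time, we compare methods through their *reach* $s$, a normalized bound on how far a coordinate can move during the first $h$ time units in which the cost acts on it. For a linear method, the reach is bounded by the variation of its step response on the flattest quadratic.

We consider $M$-strongly convex costs with condition number $\kappa>1$ in unrestricted dimension, and methods whose output stays fixed in each coordinate that has received no gradient. For every $h>0$ and $0\le s<1$, we prove that the infimum of the worst-case error contraction per $h$ time units is exactly $1-\sqrt{s+(1-s)/\kappa}$. The methods may be nonlinear, time-varying, delayed or of any order. The discrete TM method meets this limit at every multiple of its period. Its limiting ODE meets it at every $h$ when the smoothness constant is unrestricted. For fixed $M$ and $h$, the methods whose reach over $h$ is at most the step response of the high-resolution model can improve on its exponent by $1/(h\sqrt\kappa)+O(1/\kappa)$, and by no more.

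## 1 Introduction

Continuous-time models are a common tool for designing and comparing optimization algorithms. They have short Lyapunov proofs and can be built directly into feedback loops. A designer who holds such a model and a rate estimate will want to know whether a different model could do substantially better. Answering this requires a lower bound that holds for many dynamics at once.

In discrete time the answer is known. On $M$-strongly convex costs with $L$-Lipschitz gradient, the triple momentum (TM) method [2] improves on the guarantee for Nesterov's method [3] and contracts the error by $1-\sqrt{M/L}$ per gradient evaluation. Drori and Taylor [4] proved that this factor is optimal in high dimension. Their bound counts evaluations, so it does not apply directly to an ODE, which evaluates a continuum of gradients in every time interval.

ODE models of accelerated methods were developed in [5, 6]. Sun, George and Kia [1] derived a high-resolution model of the TM method, with friction $2\sqrt\mu$, and proved an exponent of at most $\sqrt\mu/2$ for its cost error. Maskan et al. [7] raised this to $4\sqrt\mu/3$, which tends to $\sqrt{2M}$ for ill-conditioned problems. The same value appears, up to time scaling, for the limiting TM equation of Kim and Yang [8] and for Polyak's equation with tuned friction [9]. Recent exact analyses treat Nesterov's method [10] and discretizations of Polyak's equation [11]. Each of these results concerns a prescribed family of algorithms.

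Statements about general dynamics must deal with the freedom to rescale time. Muehlebach and Jordan [12] normalize the gradient gain of a time-invariant system and derive bounds from its linearization at the minimizer. Ushiyama, Sato and Matsuo [13] normalize the spectral radius of the Jacobian, and point out the lack of lower bounds with which to judge whether the resulting rates are tight. Neither approach gives the optimal exponent over nonlinear costs and arbitrary dynamics.

In this paper we relate the rate of a method to its response over a time window, by an inequality that is unchanged when time is scaled by a constant. If a method has reach $s<1$ over a window of length $h$, then its dimension-free worst-case exponent $p$ satisfies
$$e^{-ph/2}\ \ge\ 1-\sqrt{s+(1-s)/\kappa},\qquad \kappa=L/M .$$
We prove this in Section 3. In Section 4 we show that it is sharp for every $h$, $s$ and $\kappa$. We then show that the limiting TM equation has the smallest reach, at all windows simultaneously, among the methods that achieve its rate for every $L$. This determines the optimal rate as $\kappa\to\infty$ under an arbitrary bound on the response. Finally, we compute how far the model of [1] is from the limit.

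Our hard cost is a variant of the one in [4, Corollary 3], and the case $s=0$ recovers the exponent of that paper. We follow the zero-chain method [3, 14] and give the chain a margin, an idea also used in stochastic lower bounds [15]. The new ingredients are the reach, the argument that converts the margin into elapsed time, and the matching upper bounds.

*Notations*: $\mathcal S_{M,L}$ is the class of $M$-strongly convex functions with $L$-Lipschitz gradient, on $\mathbb R^n$ for any $n$. Coordinates are numbered from $0$, the unit vectors are $e_0,e_1,\dots$, and $E_k=\operatorname{span}\{e_0,\dots,e_k\}$. The Euclidean projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. We write $t_+=\max\{t,0\}$.

## 2 Problem definition

We seek the minimizer $\mathsf x^\star$ of $f\in\mathcal S_{M,L}$, where $0<M<L$. The origin is placed at the initial point. We let
$$\kappa=L/M,\qquad q=1/\kappa,\qquad \rho=1-\sqrt q .$$

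### 2.1 The TM method and its ODE model

The TM method is
$$\begin{aligned}\epsilon_{k+1}&=(1+\beta)\epsilon_k-\beta\epsilon_{k-1}-\alpha\nabla f(y_k),\\ y_k&=(1+\gamma)\epsilon_k-\gamma\epsilon_{k-1},\\ x_k&=(1+\delta)\epsilon_k-\delta\epsilon_{k-1},\end{aligned}\tag{1}$$
with
$$(\alpha,\beta,\gamma,\delta)=\Big(\frac{1+\rho}{L},\ \frac{\rho^2}{2-\rho},\ \frac{\rho^2}{(1+\rho)(2-\rho)},\ \frac{\rho^2}{1-\rho^2}\Big).$$

**Lemma 2.1 (Rate of the TM method [2, Theorem 1]).** *Let $\zeta_k=(\epsilon_k-\mathsf x^\star,\epsilon_{k-1}-\mathsf x^\star)$. There is a constant $C$, depending only on $M$ and $L$, such that $\|\zeta_k\|\le C\rho^k\|\zeta_0\|$ for every $f\in\mathcal S_{M,L}$ and every $\zeta_0$.*

The estimate in [2] is stated for $x_k$. It passes to $\epsilon_k$ because $\epsilon_k=(1-\rho^2)x_k+\rho^2\epsilon_{k-1}$ and $\rho^2<\rho$.

The model of [1] has the form
$$\ddot\varepsilon+a\dot\varepsilon+c\nabla f(Y)=0,\qquad Y=\varepsilon+b\dot\varepsilon,\qquad X=\varepsilon+d\dot\varepsilon,\tag{2}$$
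with
$$a=2\sqrt\mu,\quad b=\gamma\sqrt\alpha,\quad c=1+\sqrt{\mu\alpha},\quad d=\delta\sqrt\alpha,\quad \sqrt\mu=\frac{1-\beta}{\sqrt\alpha(1+\beta)}.\tag{3}$$
We also use (2) with other constants $a,b\ge0$, $c>0$ and $d$. We always take $\dot\varepsilon(0)$ to be a fixed multiple of $\nabla f(0)$, and $\varepsilon(0)=-b\dot\varepsilon(0)$. This includes the initialization of [1] and the start from rest.

### 2.2 Methods, rate and reach

A *method* assigns to each $f\in\mathcal S_{M,L}$ a right-continuous query curve $Y$ with $Y(0)=0$, and an output curve $X$. We require that
$$X_i(t)=0\quad\text{whenever}\quad\nabla_if(Y(\tau))=0\ \text{ for all }\tau\le t.\tag{4}$$
This holds if the output lies in the span of the observed gradients.

The *rate* of a method is the supremum of the numbers $p$ for which
$$\|X(t)-\mathsf x^\star\|^2\le Ce^{-pt}\|\mathsf x^\star\|^2$$
holds with a constant $C$ independent of $n$, $f$ and $t$. Using $f(X(t))-f(\mathsf x^\star)$ on the left gives the same rate.

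Split the gradient as
$$\nabla f(Y(t))=MY(t)+u(t).$$
The first term pulls the query point back to its start, and $u$ is the force that drives it away. A constant force $u_i$ is balanced at the displacement $|u_i|/M$. The reach measures the fraction of this displacement that is available within a given time.

**Definition 2.1 (Reach).** The reach $R(h)$ of a method over a window $h>0$ is the smallest $s\ge0$ with the following property. For every $f$, every $t>0$, and every coordinate $i$ such that $u_i$ vanishes on $[0,(t-h)_+]$,
$$M|Y_i(t)|\le s\sup_{0\le\tau<t}|u_i(\tau)|.\tag{5}$$
If there is no such $s$, then $R(h)=\infty$.

**Remark 2.1 (Role of the reach).** Condition (5) restricts a coordinate only during the first $h$ time units in which it is forced. Afterwards its motion is arbitrary. Nothing is assumed about linearity, memory or time invariance, and different coordinates may follow different rules. Running a method $\lambda$ times faster multiplies its rate by $\lambda$ and replaces $R(h)$ by $R(\lambda h)$. □

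The *step response* $\chi(t)$ of (2) is its query curve on $f(x)=\frac M2(x-1)^2$ from $\varepsilon(0)=\dot\varepsilon(0)=0$. The step response $\chi_k$ of (1) is $y_k$ on the same cost from $\epsilon_0=\epsilon_{-1}=0$. We regard (1), with this start, as a method of period $T$ by setting $Y(t)=y_k$ and $X(t)=x_k$ on $[kT,(k+1)T)$.

**Lemma 2.2 (Reach of linear methods).** *For (2), $R(h)\le\int_0^h|\dot\chi(t)|\,dt$. For (1) with period $T$,*
$$R((k+1)T)\le\sum_{j=1}^k|\chi_j-\chi_{j-1}|.$$

**Proof.** In (2), a coordinate with $u_i(0)=0$ has zero initial data and satisfies
$$\ddot\varepsilon_i+(a+bcM)\dot\varepsilon_i+cM\varepsilon_i=-cu_i.$$
Let $\psi$ solve the homogeneous equation with $\psi(0)=0$ and $\dot\psi(0)=1$. The step response corresponds to $u_i\equiv-M$, so
$$\dot\chi=cM(\psi+b\dot\psi),\qquad MY_i(t)=-\int_0^t\dot\chi(t-\tau)u_i(\tau)\,d\tau.\tag{6}$$
Under the hypothesis of (5), only lags $t-\tau<h$ contribute.

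For (1), linearity gives $My_{m,i}=-\sum_{j=1}^m(\chi_j-\chi_{j-1})u_i((m-j)T)$. If $t\ge mT$ and $u_i$ vanishes on $[0,(t-(k+1)T)_+]$, only the terms with $j\le k$ contribute. ∎

The same convolution argument applies to time-invariant linear methods of any order, with or without delays.

Our objective is to find the largest rate compatible with a given reach. The answer will be
$$P_\kappa(h,s)=\frac2h\ln\frac1{1-\sqrt{q+(1-q)s}},\qquad 0\le s<1.\tag{7}$$
We set $P_\kappa(h,s)=\infty$ for $s\ge1$, and write $P_\infty$ for the same function with $q=0$.

## 3 A Lower Bound for All Methods of Given Reach

We construct a cost that reveals its coordinates one at a time. The next coordinate stays hidden until the current one has moved a prescribed distance, which takes a method of reach $s$ at least time $h$.

Fix $s\in[0,1)$, an integer $N\ge2$, and a number $\varrho$ with
$$0<\varrho<1-\sqrt S,\qquad S=q+(1-q)s.\tag{8}$$
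Define $\xi\in\mathbb R^{N+1}$ and $G_0,\dots,G_{N-1}$ by
$$\xi_k=\varrho^k,\quad G_k=\frac{\varrho^k}{1-\varrho}\quad(k<N),\qquad \xi_N=\frac{\varrho^N}{\sqrt{1-\varrho^2}}.$$
Then
$$\sum_{j\ge k}\xi_j^2=\varrho^{2k}\|\xi\|^2,\qquad 0\le k\le N.\tag{9}$$
Let $\mathcal C$ be the convex hull of the points
$$v_k=-\sum_{j<k}\xi_je_j-G_ke_k\quad(k<N),\qquad v_N=-\xi.$$
With $y(x)=(\kappa-1)x-\kappa\xi$, define
$$f(x)=\frac M2\|x\|^2+\frac M{\kappa-1}\max_{v\in\mathcal C}\Big\{v^\top y(x)-\frac12\|v\|^2\Big\}.\tag{10}$$

**Lemma 3.1 (Properties of the cost (10)).** *The function $f$ belongs to $\mathcal S_{M,L}$ and has minimizer $\xi$. Put $U(x)=\nabla f(x)-Mx$, and let $0\le k<N$.*

*(a) $|U_k(x)|\le MG_k$ for all $x$.*

*(b) If $x\in E_k$ and $x_k\le sG_k$, then $U(x')\in E_k$ for all $x'$ in a neighborhood of $x$ in $\mathbb R^{N+1}$.*

**Proof.** As a function of $y$, the maximum in (10) is convex and has the nonexpansive gradient $\Pi_{\mathcal C}(y)$. Hence
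$$U(x)=M\,\Pi_{\mathcal C}(y(x))$$
is the gradient of a convex function and is $(L-M)$-Lipschitz. Thus $f\in\mathcal S_{M,L}$. Since $y(\xi)=-\xi\in\mathcal C$, we have $\nabla f(\xi)=0$. The $k$th coordinate of each vertex is $0$, $-\xi_k$ or $-G_k$, which proves (a).

For (b), let $w(x')$ be the projection of $y(x')$ onto $\operatorname{conv}\{v_0,\dots,v_k\}\subset E_k$. Set
$$z(x')=q\big(y(x')-w(x')\big)=(1-q)x'-\xi-q\,w(x').$$
The projection property gives $z^\top(v_m-w)\le0$ for $m\le k$. Suppose that at $x'$ we also have
$$z^\top(v_{j+1}-v_j)<0,\qquad k\le j<N.\tag{11}$$
Summing over $j$ gives $z^\top(v_m-w)\le0$ for all $m$. Then $w=\Pi_{\mathcal C}(y(x'))$ and $U(x')\in E_k$. Since $z$ is continuous and (11) is strict, it suffices to check (11) at $x'=x$.

At that point, $z_j=-\xi_j$ for $j>k$. Moreover $w_k\ge-G_k$, and $S<(1-\varrho)^2$ by (8). Therefore
$$z_k\le(1-q)sG_k+qG_k-\xi_k=SG_k-\xi_k<-\varrho\xi_k.$$
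Thus $z_j<-\varrho\xi_j$ for every $j\ge k$.

For $k\le j\le N-2$, we have $v_{j+1}-v_j=\varrho G_j(e_j-e_{j+1})$, so
$$z^\top(v_{j+1}-v_j)=\varrho G_j(z_j+\varrho\xi_j)<0.$$
For the last difference, $v_N-v_{N-1}=\varrho G_{N-1}e_{N-1}-\xi_Ne_N$, so
$$z^\top(v_N-v_{N-1})<-\frac{\varrho^{2N}}{1-\varrho}+\frac{\varrho^{2N}}{1-\varrho^2}<0.$$
This proves (11). ∎

**Theorem 3.1 (The reach limits the rate).** *Let $h>0$, $s\in[0,1)$ and $n\ge3$, and let $\varrho$ satisfy (8). On the cost (10) with $N=n-1$, every method with $R(h)\le s$ satisfies*
$$\|X(t)-\mathsf x^\star\|\ \ge\ \varrho^{\,t/h+2}\,\|\mathsf x^\star\|,\qquad 0\le t<(n-2)h.\tag{12}$$
*Consequently, the rate of every method satisfies*
$$p\le P_\kappa(h,R(h))\qquad\text{for all }h>0.\tag{13}$$

**Proof.** We first note a consequence of (5) and $Y(0)=0$:
$$u_j=0\text{ on }[0,t)\quad\Longrightarrow\quad Y_j(t)=0.\tag{14}$$
We prove by induction on $k=0,\dots,N-1$ that
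$$u(t)\in E_k\qquad\text{for }t\in\{0\}\cup[0,kh).\tag{15}$$
For $k=0$, this is Lemma 3.1(b) at $x=0$.

Let $k\ge1$ and assume (15) for $k-1$. If $0<t<kh$, then $u_k$ vanishes on $[0,(t-h)_+]$. By (5) and Lemma 3.1(a),
$$|Y_k(t)|\le sG_k,\qquad 0\le t<kh.$$
Let $t^*=\inf\{t\ge0:u(t)\notin E_k\}$, and suppose that $t^*<kh$. By (14), $Y(t^*)\in E_k$. Lemma 3.1(b) therefore applies at $Y(t^*)$. Since $Y$ is right-continuous, $u(t)=U(Y(t))$ lies in $E_k$ on some interval $[t^*,t^*+\nu)$ with $\nu>0$. This contradicts the definition of $t^*$ and proves (15).

Now let $t<(N-1)h$ and $k=\lfloor t/h\rfloor+1\le N-1$. By (14) and (15), both $u$ and $Y$ lie in $E_k$ throughout $[0,t]$, and so does $\nabla f(Y)$. By (4), $X(t)\in E_k$. Equation (9) gives $\|X(t)-\xi\|\ge\varrho^{k+1}\|\xi\|$, which implies (12).

The constant in the definition of the rate does not depend on $n$, so (12) gives $p\le\frac2h\ln(1/\varrho)$. If $R(h)<1$, take $s=R(h)$ and let $\varrho\uparrow1-\sqrt S$. If $R(h)\ge1$, then (13) is trivial. ∎

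## 4 Convergence Analysis and Sharpness of the Bound

We first show that (13) is sharp for each single window. We then consider all windows together, and finally apply the results to the model (2)–(3).

### 4.1 One window

The number $S$ in (8) is the inverse condition number of a Moreau envelope of $f$. This suggests running the TM method on that envelope. Acceleration through proximal subproblems goes back to Güler [16], and inexact inner solvers are used in [17]. Here the inner solver must also respect the reach.

**Theorem 4.1 (Optimal rate for one window).** *For every $\kappa>1$, $h>0$ and $s\in[0,1)$, the supremum of the rates of the methods with $R(h)\le s$ equals $P_\kappa(h,s)$.*

**Proof.** Theorem 3.1 bounds the supremum from above. For $s=0$, the TM method with period $h$ attains the bound, by Lemmas 2.1 and 2.2.

Let $s>0$, put $\eta=s/(M(1-s))$, and define
$$F(y)=\min_x\Big\{f(x)+\frac1{2\eta}\|x-y\|^2\Big\}.$$
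If $J(y)$ denotes the minimizing point, then $\nabla F(y)=(y-J(y))/\eta$. The function $F$ has minimizer $\mathsf x^\star$, and its convex conjugate is $f^*+\frac\eta2\|\cdot\|^2$. Hence $F\in\mathcal S_{M',L'}$, where
$$M'=\frac M{1+\eta M},\qquad L'=\frac L{1+\eta L},\qquad \frac{M'}{L'}=q+(1-q)s=S.$$

Choose $\nu,K>0$ and put $T=h+\nu$. Run (1) from zero with the parameters for $(M',L')$, replacing the gradient by a vector $g_k$ obtained as follows. Set $Y(kT)=y_k$. On $[kT,kT+\nu]$, solve
$$\dot Y=-K\big(\nabla f(Y)+(Y-y_k)/\eta\big).\tag{16}$$
Hold $Y$ constant for the rest of the period, and set $g_k=(y_k-Y(kT+\nu))/\eta$. The output on $[kT,(k+1)T)$ is $x_k$, which satisfies (4).

To bound the reach, let $t\in[kT,(k+1)T)$ and suppose that $u_i$ vanishes on $[0,(t-h)_+]$. During the $j$th use of (16),
$$\dot Y_i=-K\big((M+1/\eta)Y_i-y_{j,i}/\eta+u_i\big).$$
For $j<k$, this phase ends by time $kT-h\le t-h$, so $u_i=0$ throughout it. Induction on $j$ gives $g_{j,i}=0$ for $j<k$, and thus $y_{k,i}=0$. The same equation with $j=k$ then yields
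$$|Y_i(t)|\le\frac{\sup_{\tau<t}|u_i(\tau)|}{M+1/\eta}=\frac sM\sup_{\tau<t}|u_i(\tau)|.$$
Hence $R(h)\le s$ for all $K$ and $\nu$.

To bound the rate, note that (16) is a gradient flow of a $1/\eta$-strongly convex function with minimizer $J(y_k)$. Therefore
$$\|g_k-\nabla F(y_k)\|\le\theta\|\nabla F(y_k)\|,\qquad \theta=e^{-K\nu/\eta}.$$
Let $\Phi$ be the exact TM step for $F$, acting on the state $\zeta$ of Lemma 2.1. Then $\Phi(0)=0$. There is a constant $\Lambda$, depending only on $M'$ and $L'$, such that $\Phi$ is $\Lambda$-Lipschitz and
$$\|\zeta_{k+1}-\Phi(\zeta_k)\|\le\theta\Lambda\|\zeta_k\|.$$
In particular, $\|\zeta_{k+j}\|\le(1+\theta)^j\Lambda^j\|\zeta_k\|$. Summing the errors of $m$ steps and applying Lemma 2.1 to $F$ gives
$$\|\zeta_{k+m}\|\le\Big(C(1-\sqrt S)^m+\Lambda^m\big((1+\theta)^m-1\big)\Big)\|\zeta_k\|.$$
Given $\rho'>1-\sqrt S$, choose first $m$ and then $K$ so that the factor on the right is at most $\rho'^{\,m}$. The method then has rate at least $\frac2{h+\nu}\ln(1/\rho')$. Let $\rho'\downarrow1-\sqrt S$ and $\nu\downarrow0$. ∎

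### 4.2 All windows at once

The methods in Theorem 4.1 are designed for one window. We next show that the TM method is extremal for many windows simultaneously. We use the following Lyapunov estimate, adapted from [7, 8].

**Lemma 4.1 (A rate for (2)).** *Suppose that $r>0$ and $m\in(0,M]$ satisfy*
$$a+bcm=3r,\qquad cm=2r^2,\qquad br<1.$$
*Then (2) has rate at least $2r$, for every $L$ and every $d$.*

**Proof.** For this proof, move the origin to $\mathsf x^\star$. The function $\phi(x)=f(x)-f(0)-\frac m2\|x\|^2$ is convex and satisfies $0\le\phi(x)\le\nabla\phi(x)^\top x$. Put $g=\nabla\phi(Y)$ and $W=\dot\varepsilon+2r\varepsilon$. Equation (2) becomes $\ddot\varepsilon+3r\dot\varepsilon+2r^2\varepsilon=-cg$, so
$$\dot W=-rW-cg,\qquad \dot Y=-2rY+(1-br)W-bc\,g.$$
For $V=\phi(Y)+\frac{1-br}{2c}\|W\|^2$, the terms in $g^\top W$ cancel and
$$\dot V=-2r\,g^\top Y-bc\|g\|^2-\frac{r(1-br)}c\|W\|^2\le-2rV.$$
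Thus $W=O(e^{-rt})$. Since $\dot\varepsilon=-2r\varepsilon+W$, the same bound holds for $\varepsilon$, $\dot\varepsilon$ and $X$. The implied constants are at most the initial distance to $\mathsf x^\star$ times a factor independent of $n$ and $f$. ∎

For $r>0$, consider
$$\ddot Y+3r\dot Y+\frac{2r^2}M\nabla f(Y)=0,\qquad Y(0)=\dot Y(0)=0,\qquad X=Y.\tag{17}$$
For $r=\sqrt{M/2}$, this is the limit of the equation (2)–(3) for $Y$ as $\kappa\to\infty$. Other values of $r$ rescale time.

A *budget* is any function $\bar s:(0,\infty)\to[0,\infty]$. Let $p^{\rm opt}_\kappa(\bar s)$ be the supremum of the rates of the methods with $R(h)\le\bar s(h)$ for all $h$.

**Theorem 4.2 (Extremality of triple momentum).**

*(a) For every $\kappa>1$, the TM method with period $T$ satisfies (13) with equality at every $h\in\{T,2T,\dots\}$.*

*(b) Consider methods defined for all $L>M$, with the reach taken over all these costs. If such a method has rate at least $2r$ for every $L$, then*
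$$R(h)\ge(1-e^{-rh})^2\qquad\text{for all }h>0.$$
*The ODE (17) is such a method, and it gives equality for all $h>0$.*

*(c) For every budget and every $\kappa>1$,*
$$\inf_{h>0}P_\infty(h,\bar s(h))\ \le\ p^{\rm opt}_\kappa(\bar s)\ \le\ \inf_{h>0}P_\kappa(h,\bar s(h)).\tag{18}$$
*For a fixed budget, $p^{\rm opt}_\kappa(\bar s)$ converges to the left side as $\kappa\to\infty$.*

**Proof.** (a) On $\frac M2(x-1)^2$, the characteristic polynomial of (1) is monic and quadratic. Its constant term is $\beta-\alpha M\gamma=\rho^3$, and its value at $1$ is $\alpha M=(1-\rho)(1-\rho^2)$. Its roots are therefore $\rho$ and $\rho^2$. We claim that
$$q+(1-q)\chi_k=(1-\rho^{k+1})^2.\tag{19}$$
Each side equals $1$ plus a linear combination of $\rho^k$ and $\rho^{2k}$. The sides agree at $k=0$ and $k=1$, because
$$\chi_0=0,\qquad \chi_1=\alpha M(1+\gamma)=q\,\frac{2+\rho}{2-\rho},\qquad 1-q=\rho(2-\rho).$$
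This proves (19). In particular, $\chi_k$ increases, so Lemma 2.2 gives $R((k+1)T)\le\chi_k$. By Lemma 2.1, (13) and (19),
$$\frac2T\ln\frac1\rho\le p\le P_\kappa\big((k+1)T,R((k+1)T)\big)\le P_\kappa\big((k+1)T,\chi_k\big)=\frac2T\ln\frac1\rho.$$

(b) By Theorem 3.1, $2r\le P_\kappa(h,R(h))$ for every $\kappa$. Letting $\kappa\to\infty$ gives the inequality. The ODE (17) has rate at least $2r$, by Lemma 4.1 with $m=M$. Its step response is
$$\chi(t)=1-2e^{-rt}+e^{-2rt}=(1-e^{-rt})^2,$$
which is increasing. Lemma 2.2 gives the reverse inequality.

(c) The upper bound is (13). If $0<2r\le\inf_hP_\infty(h,\bar s(h))$, then $(1-e^{-rh})^2\le\bar s(h)$ for all $h$. By (b), the ODE (17) obeys the budget and has rate at least $2r$. If the infimum is zero, use the method that stays at the origin. Finally, $P_\kappa$ decreases pointwise to $P_\infty$, and the infima over $\kappa$ and $h$ commute. ∎

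**Remark 4.1 (Two examples).** A method that receives its gradients with delay $h$, and does not move a coordinate before it receives a force there, has $R(h)=0$. By Theorem 4.1, querying continuously and using arbitrarily large gains cannot make it faster than the TM method with period $h$.

The gradient flow $\dot Y=-\nabla f(Y)$ has rate $2M$ and obeys the budget $\bar s(h)=Mh$. By (18), the optimal rate under this budget tends to
$$2M\min_{0<z<1}\frac1{z^2}\ln\frac1{1-z}\approx4.91M$$
as $\kappa\to\infty$. Under this budget, momentum gains only a constant factor. □

### 4.3 The high-resolution TM model

We now compare the model of [1] with two classes of competitors. The first class must respect the model's step response over one window. The second must respect, over all windows, a bound that depends on the model's gain $c$ and look-ahead $b$ but not on its friction.

**Theorem 4.3 (How far the model can be improved).** *Let $p_{\rm ODE}$ and $\chi$ be the rate and step response of (2)–(3). Fix $M>0$ and $h>0$, and let $\kappa\to\infty$.*

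*(a) The rate is $p_{\rm ODE}=\sqrt{2M}\,\big(1+\tfrac34\kappa^{-1/2}\big)+O(\kappa^{-1})$.*

*(b) For large $\kappa$, the model has $R(h)\le\chi(h)$. The supremum of the rates of all methods with $R(h)\le\chi(h)$ is*
$$p_{\rm ODE}+\frac1{h\sqrt\kappa}+O(\kappa^{-1}).$$

*(c) With $b$ and $c$ from (3), equation (2) obeys the budget $\bar s(t)=cM(bt+t^2/2)$ for every friction $a\ge0$. For this budget,*
$$p^{\rm opt}_\kappa(\bar s)=\sqrt{2M}\,\big(1+\kappa^{-1/4}+O(\kappa^{-1/2})\big).$$

**Proof.** Put $\sigma=\kappa^{-1/2}$ and $D=2-\sigma+\sigma^2$. Substitution in (3) gives
$$a=\frac{2(3-\sigma)\sqrt M}{D\sqrt{2-\sigma}},\qquad b=\frac{\sigma(1-\sigma)^2}{(1+\sigma)\sqrt{(2-\sigma)M}},\qquad c=\frac{2(1+\sigma)}D.$$
Let $r_0=\sqrt{cM/2}$. Since $c\le2$ and $b\sqrt M\le1/4$, we have $br_0\le1/4$. Also,
$$2r_0=\sqrt{2M}\,\big(1+\tfrac34\sigma\big)+O(\sigma^2),\qquad 2br_0=\sigma+O(\sigma^2).\tag{20}$$
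With $w=\sigma^2(2-\sigma)\in[\sigma^2,1]$, a direct calculation gives
$$9r_0^2-(a+bcM)^2=M\,\frac{24w-4w^2-9\sigma^2(1-\sigma)^2}{D^2(2-\sigma)}.$$
The numerator is at least $11\sigma^2$ and is $O(\sigma^2)$. Hence
$$0<3r_0-(a+bcM)=O(\sigma^2).\tag{21}$$

(a) The polynomial $2br^2-3r+a$ is positive at $0$. By (21), it is negative and $O(\sigma^2)$ at $r_0$. Its derivative is at most $-2$ on $[0,r_0]$. It therefore has a unique root $\bar r\in(0,r_0)$, and $\bar r=r_0+O(\sigma^2)$. Lemma 4.1 applies with $m=2\bar r^2/c<M$ and gives $p_{\rm ODE}\ge2\bar r$.

For the upper bound, factor
$$z^2+(a+bcM)z+cM=(z+r_1)(z+r_2).$$
Since $cM=2r_0^2$, (21) shows that for small $\sigma$ the roots are real, with $r_1=r_0+O(\sigma^2)$ and $r_2=2r_0+O(\sigma^2)$. By (6),
$$\chi(t)=1-\frac{r_2(1-br_1)e^{-r_1t}-r_1(1-br_2)e^{-r_2t}}{r_2-r_1}.\tag{22}$$
Because $r_1<r_2$ and $br_1<1$, this function increases to $1$. Lemma 2.2 gives $R(t)\le\chi(t)$ for all $t$. Moreover,
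$$1-\sqrt{q+(1-q)\chi(t)}\ge\tfrac12(1-q)(1-\chi(t)).$$
Applying (13) with window $t\to\infty$ yields $p_{\rm ODE}\le2r_1$. Thus $p_{\rm ODE}=2r_0+O(\sigma^2)$, and (a) follows from (20).

(b) Put $x=e^{-r_0h}$, which stays in a compact subset of $(0,1)$. By (20) and (22),
$$\chi(h)=(1-x)^2+\sigma x(1-x)+O(\sigma^2).$$
Since $q=\sigma^2$, it follows that
$$1-\sqrt{q+(1-q)\chi(h)}=x(1-\sigma/2)+O(\sigma^2).$$
Hence $P_\kappa(h,\chi(h))=2r_0+\sigma/h+O(\sigma^2)$. Now apply Theorem 4.1.

(c) For any $a\ge0$, the function $\psi$ in (6) has nonincreasing energy $\dot\psi^2+cM\psi^2$. Thus $|\dot\psi|\le1$ and $|\psi(t)|\le t$, and Lemma 2.2 gives the budget.

Put $z=r_0t$ and $\lambda=2br_0\le1/2$, so that $\bar s(t)=z^2+\lambda z$. At $z=\sqrt\lambda$, expansion of (7) with $q=O(\lambda^2)$ gives
$$P_\kappa(t,\bar s(t))=2r_0\big(1+\sqrt\lambda+O(\lambda)\big).$$
In the other direction, $-\ln(1-y)\ge y+y^2/2$ implies, for every $t$,
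$$\frac{P_\infty(t,\bar s(t))}{2r_0}\ge\sqrt{1+\lambda/z}+\frac z2.$$
If $z\le\sqrt\lambda/3$, the right side is at least $\sqrt{1+3\sqrt\lambda}\ge1+\sqrt\lambda$. Otherwise, $\sqrt{1+y}\ge1+y/2-y^2/8$ shows that it is at least
$$1+\frac\lambda{2z}+\frac z2-\frac98\lambda\ \ge\ 1+\sqrt\lambda-\frac98\lambda.$$
Both sides of (18) therefore equal $2r_0(1+\sqrt\lambda+O(\lambda))$, and (20) completes the proof. ∎

## 5 Numerical results

The table evaluates the closed-form expressions above for $M=1$ and $h=2$, rounded to three decimals. The estimate of [1] is at most $\sqrt\mu/2$, and that of [7] is $4\sqrt\mu/3$. The column $2\bar r$ is the rate guaranteed for the model in the proof of Theorem 4.3. The last column is the optimal rate over all methods with $R(2)\le\chi(2)$.

| $\kappa$ | $\sqrt\mu/2$ | $4\sqrt\mu/3$ | $2\bar r$ | $\chi(2)$ | $P_\kappa(2,\chi(2))$ |
|---|---|---|---|---|---|
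| $100$ | 0.551 | 1.469 | 1.509 | 0.626 | 1.577 |
| $400$ | 0.541 | 1.443 | 1.465 | 0.600 | 1.494 |
| $10^4$ | 0.533 | 1.420 | 1.425 | 0.579 | 1.430 |

The model is considerably faster than the estimate in [1] indicates, and little room remains beyond its guaranteed rate. At $\kappa=100$, no method in this class is more than $5\%$ faster than the model. At $\kappa=10^4$, none is more than $0.4\%$ faster.

## 6 Conclusion

We have determined the optimal dimension-free rate on $\mathcal S_{M,L}$ for methods that satisfy (4) and have a prescribed reach over one window. The formula holds at every condition number and covers sampled and continuous dynamics alike. The TM method is extremal at all multiples of its period, and its limiting ODE is extremal at all windows when $L$ is unrestricted. Among methods that respect its step response over a fixed window, the high-resolution model of [1] is optimal up to a term of order $\kappa^{-1/2}$, whose coefficient we computed.

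Two questions remain open here. For a general budget on all windows and finite $\kappa$, we have only the two bounds in (18). Also, the dimension of our hard cost grows linearly with the time horizon, so the results do not determine the optimal asymptotic rate in a fixed dimension.
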